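# Tight Approximation Exponents for Array Partitioning under SUM Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider cutting each axis of a $d$-dimensional array, for fixed $d\ge 2$, into at most $p$ intervals so as to minimize the total cost of the resulting tiles. Muthukrishnan and Suel stated that for every monotonic tile cost, a constant factor more dividers suffice to come within a factor 2 of the optimum. We show that this is false unless NP = RP, and that the correct factor is $p^{d-1}$, up to an arbitrarily small change in the exponent. When the cost of a tile is the ratio of its largest to its smallest entry, approximation within $p^{d-1-\epsilon}$ is NP-hard even with $p^C$ intervals per axis, for any constant $C$. Conversely, a factor $O(p^{d-1+\epsilon})$ is achievable with $O(p)$ intervals per axis for every efficiently computable monotonic cost.

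More generally, suppose that splitting a tile into $t$ parts multiplies its cost by at most $t^\kappa$, for a rational $\kappa\in(0,1]$. Then the best exponent for this class of costs is $\kappa(d-1)$, unless P = NP.

## 1 Introduction

A $p\times q$ partitioning divides the rows of an array into $p$ intervals and its columns into $q$ intervals. Each resulting *tile* has a cost, called its *heft*, and a partitioning is judged by the maximum or by the sum of the hefts.

For the maximum, Muthukrishnan and Suel [15] showed that very little needs to be known about the heft. If it is *monotonic*, meaning that a tile never costs less than a tile inside it, then about twice the optimal number of dividers suffices to match the optimal value. For the sum they stated a similar result under the same hypothesis: about four times the dividers give at most twice the value. This paper determines how far a result of that kind can go.

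What matters is how much a tile's cost can grow when the tile is split. For squared error, the main example in [15], it cannot grow at all. Other monotonic hefts behave differently.

**Example 1 (Dynamic Range):** *Suppose that each tile of a positive array gets its own uniform quantizer, with a step proportional to its smallest entry. The number of levels needed is proportional to the ratio of the largest entry to the smallest. This heft is monotonic and is one of the common choices listed in [15]. On a constant array every tile has heft 1, so splitting a tile into $t$ parts multiplies its cost by $t$.*

**Example 2 (Concave Charges for Errors):** *Suppose that the cells carry weights from two classes. The error of a tile is the total weight of its lighter class. Splitting never increases the total error. But if each tile is charged the square root of its error, then splitting a tile into $t$ parts can multiply its cost by $\sqrt t$.*

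In both examples an algorithm can no longer protect itself by adding dividers wherever it is in doubt. We show that in the plane this forces approximation factors of about $p$ and $\sqrt p$, respectively, unless P = NP. No polynomial allowance of extra dividers changes these exponents.

## 2 Problem Definition

**Tiles and Partitionings:** The dimension $d\ge2$ is fixed. The input is an array $A$ of side $n$ with $N=n^d$ positive rational entries. A *tile* is a product of $d$ nonempty intervals of indices. A $p_1\times\dots\times p_d$ *partitioning* divides axis $i$ into at most $p_i$ intervals. (In [15], too, fewer intervals are possible, since dividers may coincide.) The *size* of a partitioning is the largest number of intervals on any axis.

**Metrics:** A heft function assigns a number $h(R)\ge0$ to each tile $R$. The *value* of a partitioning is the sum of the hefts of its tiles.

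**Definition 2.1** *A heft function has* splitting exponent $\kappa\in[0,1]$ *if, whenever $R_1,\dots,R_t$ are disjoint tiles inside a tile $R$,*
$$h(R_1)+\dots+h(R_t)\le t^\kappa\, h(R).$$

The case $t=1$ says that $h$ is monotonic. Exponent 1 is therefore equivalent to monotonicity. Exponent 0 is the property called *superadditivity* in [15].

Our lower bounds use the two hefts from the examples. The first is
$$\mathrm{RATIO}(R)=\max_{c\in R}A[c]\Big/\min_{c\in R}A[c],$$
which has exponent 1. In the notation of [15], the resulting metric is SUM-RATIO-ID. The second, for $0<\kappa<1$, is
$$\mathrm{ERR}_\kappa(R)=\min\Big\{\sum_{c\in R}(A[c]-1)_+,\ \sum_{c\in R}(1-A[c])_+\Big\}^{1-\kappa},$$
where $x_+=\max(x,0)$. The minimum is superadditive, so $\mathrm{ERR}_\kappa$ has exponent $\kappa$ by Hölder's inequality
$$\sum_{j=1}^t w_j^{1-\kappa}\le t^\kappa\Big(\sum_{j=1}^t w_j\Big)^{1-\kappa}. \tag{1}$$

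**Problem Statement:** We are given $A$, an integer $p\ge 2$ and a rational $\delta$, with the promise that some partitioning of size at most $p$ has value at most $\delta$. An *$(\alpha,\beta)$-approximation* returns a partitioning of value at most $\alpha\delta$ and size at most $\beta p$.

## 3 Contributions of this Paper

Below, $\epsilon>0$ and $C\ge1$ are arbitrary constants.

(1) **Lower bound for monotonic hefts:** Unless P = NP, SUM-RATIO-ID has no polynomial-time $(p^{d-1-\epsilon},p^{C-1})$-approximation. It also has no $(N^{1-1/d-\epsilon},\beta)$-approximation for any constant $\beta$. Both statements hold for polynomially bounded integer entries.

(2) **Lower bound for every splitting exponent:** For rational $\kappa\in(0,1)$, unless P = NP, the heft $\mathrm{ERR}_\kappa$ has no polynomial-time $(p^{\kappa(d-1)-\epsilon},p^{C-1})$-approximation.

(3) **Matching algorithms:** Every efficiently computable heft with rational splitting exponent $\kappa$ has a polynomial-time $(O(p^{\kappa(d-1)+\epsilon}),O(1))$-approximation. It also has an $(O(p^{\kappa(d-1)}\log^{1+\kappa d}p),O(\log p))$-approximation.

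(4) **The scope of the SUM theorem in [15]:** Theorem 3 of [15] is stated for all monotonic hefts. Unless NP = RP, no algorithm achieves its guarantee in that generality. The step that fails in its proof is valid for superadditive hefts, so the application to squared error is unaffected. By (2), superadditivity cannot be relaxed to any positive splitting exponent.

## 4 Related Work

**NP-Hardness:** For minimizing the largest tile sum, NP-hardness is due to Nicol [16] in three dimensions. Grigni and Manne [11] proved it in two dimensions, where factors below 2 are also hard. Muthukrishnan and Suel [15] obtained constant lower bounds for other MAX metrics, and NP-hardness of exact optimization for total squared error. They asked for stronger inapproximability results in higher dimensions.

Ahrens and Boman [1] proved NP-hardness of exact optimization for summed block costs arising in sparse matrix formats. Elbassioni, Gajjala and Ray [9] recently showed that the related problem of stabbing cubes with axis-parallel hyperplanes is NP-hard to approximate within $d-\epsilon$. We know of no earlier super-constant lower bound for a monotonic SUM metric that survives an arbitrary constant-factor increase in the number of dividers.

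**Algorithmic Results:** Constant factors for the largest tile sum appear in [13, 10, 15]. The general algorithms of [15], with a preliminary version in [14], are the closest earlier work. Their MAX algorithm, run with bound $\delta$, returns $O(p^d)$ tiles of heft at most $\delta$ each. It is therefore an $(O(p^d),O(1))$-approximation for any monotonic SUM metric. Our results show that the exponent can be lowered by essentially one, and no further.

**Techniques:** Our algorithm starts from the fractional dividers of Gaur, Ibaraki and Krishnamurti [10] and adds product variables in the manner of Sherali and Adams [18]. It also uses the canonical intervals of a segment tree and the round-or-cut method of Carr et al. [8].

Our reduction starts from Label Cover [2, 3, 17] and uses long codes [7]. Decoding long codes into short lists is the usual route to hardness for promise constraint problems; see Austrin, Guruswami and Håstad [4] and Barto et al. [5]. Brandts, Wrochna and Živný [6] treat promise satisfiability over larger domains. The new ingredients are the promise problem of Subsection 6.1, its decoding in Lemma 6.1, and its encoding by dividers placed at many scales.

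## 5 Approximation Algorithm

We allow a different bound $p_i\le n$ on each axis. Assume that $h$ has splitting exponent $\kappa$ and that some $p_1\times\dots\times p_d$ partitioning $H_0$ has value at most $\delta$. The algorithm divides axes $2,\dots,d$ finely and accepts the resulting loss. On axis 1 it avoids almost all of that loss by choosing long intervals wherever a fractional solution does.

### 5.1 Preliminaries

A *gap* is a pair of consecutive indices on an axis. The letters $I$ and $K$ denote intervals on axis 1. A *cross-section* $J$ is a product of intervals on axes $2,\dots,d$, so that $I\times J$ is a tile. A *grid* $G$ is the set of cross-sections obtained by dividing each of these axes into intervals.

We use a variable $0\le z_e\le 1$ for each gap $e$, and variables $0\le y_{I,J}\le y_I\le1$. For an interval $K$ on any axis, $z(K)$ is the sum of $z_e$ over the gaps inside $K$. For a cross-section, $z(J)$ is the sum of these quantities over its $d-1$ sides. Let $Q$ be the polytope given by these bounds and by

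$$\sum_{e\text{ on axis }i}z_e\le p_i-1\qquad\text{for all } i, \tag{2}$$

$$\sum_{I\supseteq K}y_I\ge 1-z(K)\qquad\text{for all }K, \tag{3}$$

$$\sum_{I\supseteq K}(y_I-y_{I,J})\le z(J)\qquad\text{for all }K,J, \tag{4}$$

$$\sum_{J\in G}\sum_I y_{I,J}\,h(I\times J)\le\lceil |G|^\kappa\rceil\,\delta\qquad\text{for all grids }G. \tag{5}$$

**Lemma 5.1** *The polytope $Q$ is nonempty.*

**Proof:** Let $z_e$ indicate that $H_0$ has a divider at $e$, and let $y_I$ indicate that $I$ is an interval of $H_0$. Put $y_{I,J}=y_I$ if $z(J)=0$, and $y_{I,J}=0$ otherwise.

Constraints (2) and (3) are immediate. The left side of (4) is at most 1 and vanishes when $z(J)=0$, so (4) holds.

For (5), consider the tiles $I\times J$ with $J\in G$ and $y_{I,J}=1$. They are disjoint, each lies inside a tile of $H_0$, and each tile of $H_0$ contains at most $|G|$ of them. Apply Definition 2.1 in each tile of $H_0$ and sum. ■

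**Lemma 5.2** *If (2) holds and $s\ge1$ is an integer, then axis $i$ can be divided greedily into at most $sp_i$ intervals, each of $z$-weight at most $1/s$.*

**Proof:** Going from left to right, make each interval as long as possible. Every interval but the last, together with the gap that follows it, has weight more than $1/s$. These sets of gaps are disjoint, so there are at most $s(p_i-1)+1\le sp_i$ intervals. ■

### 5.2 Upper Bounds for SUM Metrics

**The Algorithm:** Let $r\ge1$ be an integer parameter, and put $s=4(d-1)r$ and $D=\lceil(2p_1)^{1/r}\rceil$. The following procedure takes a point satisfying the variable bounds and (2)–(4).

Algorithm *Round*.

1. Divide each axis $i\ge2$ into at most $sp_i$ intervals of weight at most $1/s$. Let $G$ be the resulting grid.
2. Divide axis 1 into at most $2p_1$ intervals of weight at most $1/2$, called *leaves*. For each $\ell=0,\dots,r-1$, group the leaves from left to right into runs of $D^\ell$, the last run possibly shorter. The union of a run is a *node* of height $\ell$. Nodes that are equal as sets are identified.
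3. The *pieces* of an interval $I$ are the maximal nodes contained in $I$. For a node $K$, let $\pi(K)$ be the sum of $y_I$ over all $I$ that have $K$ as a piece. Call $K$ *popular* if $\pi(K)\ge1/(2r)$.
4. Let $P$ be the set of maximal popular nodes. Return the tiles $K\times J$ with $K\in P$ and $J\in G$.

**Analysis of the Algorithm.** We first show that the output is a partitioning and then bound its value. Note that any two nodes are nested or disjoint.

**Lemma 5.3** *The set $P$ divides axis 1 into at most $2p_1$ intervals.*

**Proof:** Fix a leaf $K_0$. Every interval $I\supseteq K_0$ has a piece containing $K_0$. By (3), the sum of $\pi(K)$ over the nodes $K\supseteq K_0$ is therefore at least $1/2$. There are at most $r$ such nodes, so one of them is popular. Hence $P$ covers the axis. Its members are disjoint unions of leaves. ■

**Lemma 5.4** *If (5) holds for the grid $G$ of Step 1, then the output has value at most $8r\,(2rD|G|)^\kappa\,\delta$.*

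**Proof:** We first show that an interval $I$ has at most $2rD$ pieces. Count each piece at the largest height at which it occurs. There are at most $D$ nodes of height $r-1$. If a piece is counted at height $\ell<r-1$, then the node of height $\ell+1$ containing it meets $I$ without being contained in $I$. That node thus contains an endpoint of $I$. So at most $2D$ pieces are counted at height $\ell$.

For $J\in G$, let $\pi_J(K)$ be the sum of $y_{I,J}$ over all $I$ that have $K$ as a piece. Step 1 gives $z(J)\le1/(4r)$. By (4), every popular $K$ has
$$\pi_J(K)\ge\pi(K)-z(J)\ge \frac1{4r}.$$
Therefore
$$\begin{aligned}
\sum_{J\in G}\sum_{K\in P}h(K\times J)
&\le 4r\sum_{J\in G}\sum_{\text{nodes }K}\pi_J(K)\,h(K\times J)\\
&=4r\sum_{J\in G}\sum_I y_{I,J}\sum_{K\text{ piece of }I}h(K\times J)\\
&\le 4r\,(2rD)^\kappa\sum_{J\in G}\sum_I y_{I,J}\,h(I\times J).
\end{aligned}$$
The claim follows from (5) and $\lceil|G|^\kappa\rceil\le2|G|^\kappa$. ■

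**Theorem 1** *Fix $d\ge2$ and a rational $\kappa\in[0,1]$. Let $h$ be a heft function with splitting exponent $\kappa$ whose values are rational and computable in polynomial time. Suppose that some $p_1\times\dots\times p_d$ partitioning has value at most $\delta$. Then, in time polynomial in the input length and $r$, we can compute a $2p_1\times sp_2\times\dots\times sp_d$ partitioning of value at most*
$$8r\,\big(2rD\,s^{d-1}\,p_2\cdots p_d\big)^\kappa\,\delta,$$
*where $s=4(d-1)r$ and $D=\lceil(2p_1)^{1/r}\rceil$. If we can only compute rational estimates $\tilde h$ with $h/2\le\tilde h\le h$, the same holds with twice the value.*

**Proof:** Given a separation oracle for a nonempty polytope whose defining inequalities each have polynomial encoding length, the ellipsoid method finds a point of the polytope in polynomial time [12]. We run it on $Q$, which has polynomially many variables.

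At each query point we check the variable bounds and (2)–(4). If they hold, we compute the grid $G$ of Step 1 and check (5) for this grid alone. Any violated inequality is returned to the ellipsoid method. If we find none, we stop. We thus reach a point to which Lemmas 5.3 and 5.4 apply, at the latest when the method reaches $Q$. Finally, $|G|\le s^{d-1}p_2\cdots p_d$.

With estimates, use $\tilde h$ in (5). The polytope remains nonempty, and the point found satisfies (5) for $h$ and its own grid with $2\delta$ in place of $\delta$. ■

Taking $r=\lceil1/\epsilon\rceil$, or $r=\lceil\log_2 2p\rceil$ so that $D=2$, gives the following.

**Corollary 1.1** *Every heft function as in Theorem 1 has polynomial-time approximations with*

*(a) $\alpha=O(p^{\kappa(d-1)+\epsilon})$ and $\beta=O(1)$, for any fixed $\epsilon>0$, and*

*(b) $\alpha=O(p^{\kappa(d-1)}\log^{1+\kappa d}p)$ and $\beta=O(\log p)$.*

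## 6 NP-Hardness Results

We now show that the exponent $\kappa(d-1)$ is optimal. Each axis will consist of blocks, and a block cut into about $b^t$ equal parts will represent a variable at *level* $t$.

Where $d$ blocks meet, one from each axis, we place a pattern tuned to levels $t_1,\dots,t_d$. The pattern is cheap if some block is cut more finely than its tuned level, because its extreme entries are then separated. It is also cheap if the blocks are, in total, cut much more coarsely, because it then meets few tiles. It is expensive at the tuned levels themselves. We first isolate the combinatorial problem that such patterns express.

### 6.1 A Promise Problem on Levels

Fix an integer $k\ge2$ and put
$$g=(d-1)k-1 .$$

**Definition 6.1** *An instance of* Levels *consists of disjoint sets of variables $X_1,\dots,X_d$ and a list of* tests $\tau=(x_1,\dots,x_d;\,t_1,\dots,t_d)$*, where $x_i\in X_i$ and $t_i\in\{0,\dots,k\}$. Write $|\tau|=\sum_i t_i$. An assignment $\sigma$ gives each variable a level in $\{0,\dots,k\}$.*

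- *It* fails $\tau$ *if $\sigma(x_i)=t_i$ for all $i$.*
- *It* clears $\tau$ *if $\sigma(x_i)>t_i$ for some $i$, or if $\sum_i\sigma(x_i)\le|\tau|-g$.*

*In a Yes instance, some assignment clears all tests. In a No instance, every assignment fails some test.*

We reduce from Label Cover, in the following form [2, 3, 17]. For every $\gamma>0$ there is a finite alphabet $\Sigma$ for which the next problem is NP-hard. The input is a bipartite graph without isolated vertices, with a set of allowed pairs of labels from $\Sigma$ on each edge. We must distinguish the case where some labeling satisfies all edges from the case where no labeling satisfies more than a fraction $\gamma$ of them. We take $\gamma=1/d^2$.

**The Reduction:** The set $X_i$ has a variable $(i,v,\varphi)$ for every vertex $v$ and every function $\varphi:\Sigma\to\{0,\dots,k\}$. A labeling $\lambda$ induces the levels
$$\sigma_\lambda(i,v,\varphi)=\varphi(\lambda(v)).$$
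For each edge $e$, consider all tests whose variables belong to endpoints of $e$. We put such a test on the list if $\sigma_\lambda$ clears it for every labeling $\lambda$ of the two endpoints that satisfies $e$.

There are constantly many variables per vertex and constantly many tests per edge. If $\lambda$ satisfies all edges, then $\sigma_\lambda$ clears all tests.

**Analysis of the Reduction.** Suppose that an assignment $\sigma$ fails no test. Take an edge $e$ and variables $x_i=(i,v_i,\varphi_i)$ with $v_i\in e$. The test on these variables with $t_i=\sigma(x_i)$ cannot be on the list. Hence some labeling $\lambda$ satisfying $e$ has
$$\varphi_i(\lambda(v_i))\le\sigma(x_i)\ \text{ for all }i,
\qquad\text{and}\qquad
\sum_{i=1}^d\big(\sigma(x_i)-\varphi_i(\lambda(v_i))\big)<g. \tag{6}$$

Say that axis $i$ *accepts* a set $S\subseteq\Sigma$ at $v$ if there is a function $\varphi$, called a *witness*, with
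$$\{\omega\in\Sigma:\varphi(\omega)\le\sigma(i,v,\varphi)\}\subseteq S .$$
Every axis accepts $\Sigma$. By (6), no axis accepts the empty set. The next lemma, which lets us shrink accepted sets, is the heart of the proof.

**Lemma 6.1** *Suppose that some axis accepts $S$ at $v$. Let $B_1,\dots,B_d$ be pairwise disjoint, possibly empty, subsets of $S$. Then for some $i$, axis $i$ accepts $S\setminus B_i$ at $v$.*

**Proof:** Suppose not, and write $f_i(\varphi)=\sigma(i,v,\varphi)$. For $\theta\in\{1,\dots,k\}$, define
$$\varphi_{i,\theta}(\omega)=\begin{cases}k&\text{if }\omega\notin S,\\ \theta&\text{if }\omega\in B_i,\\ 0&\text{if }\omega\in S\setminus B_i.\end{cases}$$
If $f_i(\varphi_{i,\theta})<\theta$, then $\varphi_{i,\theta}$ is a witness for $S\setminus B_i$ on axis $i$. So $f_i(\varphi_{i,\theta})\ge\theta$ for all $i$ and $\theta$. In particular $f_i(\varphi_{i,k})=k$. Let $\theta_i$ be the least $\theta$ with $f_i(\varphi_{i,\theta})=k$, and let $\theta^*=\max_i\theta_i$.

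We claim that there are an axis $j$ and a function $\psi$ such that every $\omega$ with $\psi(\omega)\le f_j(\psi)$ satisfies

(i) $\omega\in S$, and

(ii) $f_j(\psi)-\psi(\omega)\ge\theta^*-1$ if $\omega\notin B_j$.

If $\theta^*=1$, take an axis $j$ that accepts $S$, and let $\psi$ be its witness. If $\theta^*\ge2$, take $j$ with $\theta_j=\theta^*$, and let $\psi=\varphi_{j,\theta^*-1}$. Then $\theta^*-1\le f_j(\psi)<k$. The upper bound gives (i). The lower bound gives (ii), because $\psi$ vanishes on $S\setminus B_j$.

Now apply (6) to any edge at $v$, with $x_j=(j,v,\psi)$ and $x_i=(i,v,\varphi_{i,\theta_i})$ for $i\ne j$. Let $\omega=\lambda(v)$. All terms of the sum in (6) are nonnegative, and $\omega\in S$ by (i). For $i\ne j$, the $i$th term equals $k-\theta_i$ if $\omega\in B_i$, and equals $k$ otherwise.

If $\omega$ lies in no $B_i$ with $i\ne j$, the sum is at least $(d-1)k>g$. Otherwise $\omega$ lies in exactly one such set and not in $B_j$. By (ii), the sum is then at least
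$$(d-1)k-\theta^*+(\theta^*-1)=g.$$
Both cases contradict (6). ■

**Lemma 6.2** *For all fixed $d,k\ge2$, it is NP-hard to distinguish Yes instances of Levels from No instances.*

**Proof:** We have seen that satisfiable Label Cover instances yield Yes instances. It remains to show that if some $\sigma$ fails no test, then some labeling satisfies more than a fraction $1/d^2$ of the edges.

For each vertex $v$, let $S_v$ be a smallest set accepted at $v$ by any axis. It is nonempty. If $|S_v|\ge d$, then Lemma 6.1 with $d$ distinct singletons gives a smaller accepted set. Hence $|S_v|\le d-1$.

Next, at least two axes accept $S_v$ at $v$. Indeed, let axis $j$ accept it, and apply Lemma 6.1 with $B_j=S_v$ and all other $B_i$ empty. Axis $j$ does not accept the empty set, so another axis accepts $S_v$.

For an edge $\{u,v\}$, we can therefore choose distinct axes $i$ and $j$ such that $i$ accepts $S_u$ at $u$ and $j$ accepts $S_v$ at $v$. Apply (6) with the two witnesses on these axes and arbitrary variables of $u$ on the others. This shows that some pair in $S_u\times S_v$ satisfies the edge.

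Labeling each $v$ independently and uniformly from $S_v$ thus satisfies each edge with probability at least $1/(d-1)^2>1/d^2$. ■

### 6.2 From Levels to Arrays

Take an instance of Levels. By adding unused variables and repeating tests, we may assume that there are exactly $m\ge2$ tests and that $|X_i|=m$ for all $i$. Repeated tests are treated as distinct. Let $C\ge1$ be a rational constant, and let $b\ge2$ be an integer chosen later. Put
$$p=3m^2b^k,\qquad \eta=\frac1{k+2},$$
and let $L$ be the least multiple of $b^k$ with $L\ge(k+2)p^C$.

**The Axes:** Axis $i$ consists of $m$ consecutive *blocks*, one for each variable in $X_i$. A block consists of $L$ consecutive *sites*, numbered $0,\dots,L-1$. A site consists of $2m$ consecutive indices, namely one *red* and one *blue* index for each test. Thus $n=2m^2L$.

For $0\le t\le k$, divide each block into $b^t$ runs of $L/b^t$ sites, called *$t$-segments*. The first site of a segment is its *head*. Let $\Gamma_t$ be the set of heads of the $t$-segments of a block, and let $\Gamma_{k+1}$ be the set of all its sites. Then
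$$\Gamma_0\subseteq\Gamma_1\subseteq\dots\subseteq\Gamma_{k+1},$$
and each $t$-segment contains exactly $|\Gamma_{t+1}|/b^t$ sites of $\Gamma_{t+1}$.

**The Colored Cells:** Let $\tau=(x_1,\dots,x_d;t_1,\dots,t_d)$ be a test. For every way of choosing, for each $i$, a site of $\Gamma_{t_i+1}$ in block $x_i$, we create a *dipole* of $\tau$. It consists of two cells. The coordinates of its red cell are the red indices of $\tau$ in the chosen sites, and those of its blue cell are the blue indices.

The test $\tau$ has $\Delta_\tau=\prod_i|\Gamma_{t_i+1}|$ dipoles, and no two dipoles share a cell. All other cells are uncolored. A tile is *mixed* if it contains cells of both colors.

**Lemma 6.3** *For a Yes instance, there is a partitioning of size at most $p$ in which, for every test $\tau$, at most $b^{|\tau|-g}$ mixed tiles contain a cell of $\tau$.*

**Proof:** Let $\sigma$ clear all tests. Cut each block $x$ into its $\sigma(x)$-segments. In each segment, make every index of the head an interval by itself, and let the remaining indices form one *long* interval. An axis then has at most $m(2m+1)b^k\le p$ intervals.

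All colored cells having a given index as their $i$th coordinate have the color of that index. So a mixed tile must be a product of long intervals.

Fix a test $\tau$. Suppose that $\sigma(x_i)>t_i$ for some $i$. Then $\Gamma_{t_i+1}\subseteq\Gamma_{\sigma(x_i)}$, so the $i$th coordinate of every cell of $\tau$ is an interval by itself. No mixed tile contains such a cell.

Otherwise $\sum_i\sigma(x_i)\le|\tau|-g$. The cells of $\tau$ lie in the product of the blocks $x_1,\dots,x_d$. This product contains only $\prod_i b^{\sigma(x_i)}\le b^{|\tau|-g}$ products of long intervals. ■

The converse has to deal with arbitrary partitionings, which need not respect blocks, segments or sites.

**Lemma 6.4** *For a No instance and any partitioning of size at most $p^C$, there are a test $\tau$ and a set $F$ of at least $\eta^d\Delta_\tau$ of its dipoles with the following properties. Each dipole of $F$ lies within a single tile, and no tile contains more than $\Delta_\tau b^{-|\tau|}$ dipoles of $F$.*

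**Proof:** Call a site *intact* if all its indices lie in one interval of the partitioning, and *broken* otherwise. Each axis has fewer than $p^C\le\eta L$ broken sites.

Fix a block $x$. For $1\le t\le k+1$, let $u_t$ be the fraction of the sites of $\Gamma_t$ that are intact, and set $u_0=0$. Since $u_{k+1}\ge1-\eta=(k+1)\eta$, some $t\in\{0,\dots,k\}$ has
$$u_{t+1}-u_t\ge\eta .$$
Choose such a $t$ and define $\sigma(x)=t$.

If $t=0$, let $U_x$ be the set of intact sites of $\Gamma_1$. If $t\ge1$, let $U_x$ be the set of intact sites of $\Gamma_{t+1}$ that lie in $t$-segments with a broken head. In the latter case, the segments with an intact head contain a fraction $u_t$ of $\Gamma_{t+1}$. In both cases, therefore,
$$|U_x|\ge(u_{t+1}-u_t)|\Gamma_{t+1}|\ge\eta|\Gamma_{t+1}|.$$
If two sites of $U_x$ lie in different $t$-segments, then the broken head of the later segment lies between them, so they lie in different intervals. Hence any interval contains at most $|\Gamma_{t+1}|/b^t$ sites of $U_x$.

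Since we have a No instance, the assignment $\sigma$ fails some test $\tau=(x_1,\dots,x_d;t_1,\dots,t_d)$. That is, $\sigma(x_i)=t_i$ for all $i$. Let $F$ consist of the dipoles of $\tau$ whose sites are chosen from $U_{x_1},\dots,U_{x_d}$. These sites are intact, so each dipole of $F$ lies within a tile. Multiplying each of the two bounds above over the $d$ axes gives the claim. ■

### 6.3 Lower Bounds for SUM Metrics

It remains to choose the entries of the array.

**Theorem 2** *Fix $d\ge2$, $\epsilon>0$, and rationals $\kappa\in(0,1]$ and $C\ge1$. Let the heft be $\mathrm{RATIO}$ if $\kappa=1$, and $\mathrm{ERR}_\kappa$ otherwise. Given $A$, $p$ and $\delta>0$, it is NP-hard to distinguish between the following cases:*

*(a) some partitioning of size at most $p$ has value at most $\delta$;*

*(b) every partitioning of size at most $p^C$ has value more than $p^{\kappa(d-1)-\epsilon}\,\delta$.*

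*This holds for arrays of side $n\le p^{C+\epsilon}$. For $\kappa=1$, it holds with integer entries bounded by a polynomial in $n$.*

**Proof:** Fix an integer $k\ge\max(2,2/\epsilon)$. We reduce from Levels, using the construction above with $b=m^a$ for a large integer constant $a$. We will choose the entries and $\delta$ so that Yes instances satisfy (a), while for No instances every partitioning of size at most $p^C$ has value at least $\Phi\delta$, where
$$\Phi=\frac{\eta^d\,b^{\kappa g}}{m+1}.$$

This suffices. As $a\to\infty$, the ratio $\log\Phi/\log p$ tends, uniformly in $m\ge2$, to
$$\frac{\kappa g}{k}=\kappa(d-1)-\frac\kappa k\ \ge\ \kappa(d-1)-\frac\epsilon2 .$$
So $\Phi>p^{\kappa(d-1)-\epsilon}$ once $a$ is large enough. For large $a$ we also have $n\le2(k+3)m^2p^C\le p^{C+\epsilon}$. The array has size polynomial in $m$.

*The case $\kappa=1$.* Let $W=Nb^{dk}$. Blue cells get the entry 1, uncolored cells get $W$, and the red cells of $\tau$ get $W^2b^{dk-|\tau|}$. Put
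$$\delta=(m+1)\,W^2\,b^{dk-g}.$$

For a Yes instance, take the partitioning of Lemma 6.3. A tile that is not mixed has heft at most $Wb^{dk}$. There are at most $N$ tiles, so such tiles contribute at most $W^2$ in total. The heft of a mixed tile equals its largest red entry, and we charge it to the test that owns this entry. A test $\tau$ is charged at most
$$b^{|\tau|-g}\cdot W^2b^{dk-|\tau|}=W^2b^{dk-g}.$$
The value is therefore at most $\delta$.

For a No instance, take $\tau$ from Lemma 6.4. At least $\eta^db^{|\tau|}$ tiles contain a dipole of $\tau$, and each has heft at least $W^2b^{dk-|\tau|}$. The value is at least $\eta^dW^2b^{dk}=\Phi\delta$.

*The case $\kappa<1$.* Choose $a$ so that $a\kappa$ and $a\kappa/(1-\kappa)$ are integers, which makes the entries and $\delta$ rational. For each test let
$$M_\tau=b^{-\kappa|\tau|/(1-\kappa)},\qquad\text{so that}\qquad M_\tau^{1-\kappa}=b^{-\kappa|\tau|}.$$
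Uncolored cells get the entry 1. The red cells of $\tau$ get $1+M_\tau/\Delta_\tau$, and its blue cells get $1-M_\tau/\Delta_\tau>0$. Put $\delta=(m+1)b^{-\kappa g}$.

For a Yes instance, again take the partitioning of Lemma 6.3. Tiles that are not mixed have heft 0. For a mixed tile $R$, let $w_\tau(R)$ be $M_\tau/\Delta_\tau$ times the number of red cells of $\tau$ in $R$. Then
$$\mathrm{ERR}_\kappa(R)\le\Big(\sum_\tau w_\tau(R)\Big)^{1-\kappa}\le\sum_\tau w_\tau(R)^{1-\kappa}.$$
For a fixed $\tau$, the numbers $w_\tau(R)$ sum to at most $M_\tau$, and at most $b^{|\tau|-g}$ of them are nonzero. By (1), the test contributes at most
$$b^{\kappa(|\tau|-g)}M_\tau^{1-\kappa}=b^{-\kappa g}.$$
The value is therefore at most $\delta$.

For a No instance, take $\tau$ and $F$ from Lemma 6.4. Let $w(R)$ be $M_\tau/\Delta_\tau$ times the number of dipoles of $F$ in the tile $R$. Then $\mathrm{ERR}_\kappa(R)\ge w(R)^{1-\kappa}$. The lemma gives $w(R)\le M_\tau b^{-|\tau|}$ and $\sum_Rw(R)\ge\eta^dM_\tau$. Hence the value is at least
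$$\sum_R w(R)^{1-\kappa}\ \ge\ \big(M_\tau b^{-|\tau|}\big)^{-\kappa}\,\eta^dM_\tau\ =\ \eta^d\ =\ \Phi\delta. \qquad\blacksquare$$

The value of a partitioning can be estimated within a factor 2 in polynomial time, and this factor can be absorbed into $\epsilon$. So Theorem 2 rules out polynomial-time $(p^{\kappa(d-1)-\epsilon},p^{C-1})$-approximations unless P = NP. Together with Corollary 1.1, it determines the exponent for RATIO, for each $\mathrm{ERR}_\kappa$, and for the classes of hefts that contain them.

**Corollary 2.1** *Unless P = NP, SUM-RATIO-ID has no polynomial-time $(N^{1-1/d-\epsilon},\beta)$-approximation for any constants $\epsilon>0$ and $\beta\ge1$.*

**Proof:** Apply Theorem 2 with a small rational $\epsilon'$ in place of $\epsilon$, and with $C=1+\epsilon'$. Take $a$ large enough that $p^{\epsilon'}\ge\beta$. Since $N\le p^{d(1+2\epsilon')}$, the gap $p^{d-1-\epsilon'}$ exceeds $N^{1-1/d-\epsilon}$ when $\epsilon'$ is small enough. ■

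### 6.4 Relationship to the Algorithm of Muthukrishnan and Suel

Theorem 3 of [15] concerns monotonic hefts in the plane. Let $p_0\times q_0$ be the shape with the fewest tiles that attains value at most $\delta$. The theorem states that a partitioning of value at most $2\delta$, with at most $(4+\epsilon)p_0$ and $(4+\epsilon)q_0$ intervals on the two axes, can be found in expected polynomial time.

**Corollary 2.2** *Unless NP = RP, no algorithm has this guarantee for SUM-RATIO-ID.*

**Proof:** Use Theorem 2 with $d=2$, $\kappa=1$, $\epsilon=1/2$ and $C=3$. Run the supposed algorithm, with its own $\epsilon$ at most 1, for twice its expected time bound. Accept if it returns a partitioning of size at most $p^3$ and value at most $2\delta$.

In case (a) we have $p_0q_0\le p^2$, so the output has size at most $5p^2\le p^3$. We then accept with probability at least $1/2$. In case (b) we never accept, since $\sqrt p>2$. ■

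The gap in the argument of [15] is in its Lemma 5.4. That lemma infers from monotonicity that the tiles not cut by an optimal partitioning have total heft at most $\delta$. Monotonicity bounds each such tile by the optimal tile containing it, but many of them may share one optimal tile. For example, on a large constant array under RATIO, the single tile has value 1. It cuts none of the tiles of a $5\times5$ partitioning, whose hefts sum to 25. For a superadditive heft the inference is correct.

## 7 Concluding Remarks

For SUM metrics, the approximability of array partitioning is governed by how much a tile's cost can grow when it is split. For the class of hefts with growth $t^\kappa$, the optimal exponent of $p$ is $\kappa(d-1)$ unless P = NP. It is the same whether the algorithm is allowed a sufficiently large constant factor or a polynomial factor more dividers. This contrasts with MAX metrics, where monotonicity alone suffices.

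Several questions remain. We do not know whether the factor $p^\epsilon$ in Corollary 1.1(a) can be removed while using only $O(p)$ intervals per axis. Our algorithm relies on the ellipsoid method, and a version as fast as the reweighting algorithms of [15] would be useful. Our lower bounds say nothing about the best constants at $\kappa=0$, which includes squared error. Finally, they need a heft that is large only when a high and a low entry meet in one tile. The difference between the largest and smallest entry lacks this property, and we leave its approximability open.
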